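\documentclass{article}

\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\newtheorem{introthm}{Theorem}
\renewcommand{\theintrothm}{\Alph{introthm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\M{\mathbb{M}}
\newcommand\F{\mathbb{F}}
\newcommand\ochi{\overline{\chi}}
\newcommand\uchi{\underline{\chi}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sa}{sa}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\vol}{vol}
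\DeclareMathOperator{\SL}{SL}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{Property (T) in the large-$n$ limit of multi-matrix models\\ with Lipschitz interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that an arbitrarily weak Lipschitz interaction can give a multi-matrix model a limit that embeds in no free group factor. More precisely, for every $m\geq2$ and $L>0$ we construct an interaction $f$ on $m$ Hermitian matrices, $L$-Lipschitz for $\norm{\cdot}_1$, such that the measures with density proportional to $\exp(-n^2(\norm{x}_2^2/2+f(x)))$ have a deterministic limit in noncommutative law as $n\to\infty$, and the von Neumann algebra of the limit contains $L(\SL_3(\Z))$ in a corner. For suitable $m$ and $L$ we obtain an explicit limit that generates $L(\SL_3(\Z))*L(\F_{m-1})$, and we compute its microstates free entropy. The interactions are continuous functions, independent of $n$, of the joint moments of smoothly truncated matrices. They come from an extension theorem and are not claimed to be polynomial or smooth. The main step is a one-sided Lipschitz estimate for free entropy at the limit law.
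\end{abstract}

\section{Introduction}

This paper concerns the possible large-$n$ limits of the measures
\begin{equation}\label{eq: model}
d\mu_f^{(n)}(x)=\frac{1}{Z_n(f)}\,e^{-n^2f(x)}\,d\gamma(x),\qquad x\in(\M_n)_{\sa}^m.
\end{equation}
Here $\gamma$ is the law of $m$ independent GUE matrices, with density proportional to $e^{-n^2\norm{x}_2^2/2}$. We write $\norm{x}_p^p=\sum_j\tr_n|x_j|^p$, where $\tr_n$ is the normalized trace, and $\norm{x}_\infty=\max_j\norm{x_j}$.

When $f$ is a small polynomial perturbation, Guionnet and Shlyakhtenko \cite{GS} proved that the limit generates the free group factor $L(\F_m)$, which partially confirmed a conjecture of Voiculescu \cite[p.~240]{Voi06}. The same conclusion holds for several classes of convex potentials \cite{DGS,Jek,JLS}; see also \cite{JNP}. Much less is known without convexity. Guionnet and Maurel-Segala \cite{GMS} obtained norm bounds and treated particular models at low temperature, and the general large deviation bounds of \cite{BCG} do not determine a limit.

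Diez and Jekel \cite{DJ} recently proved an estimate that needs no convexity. If $f$ is $L$-Lipschitz for $\norm{\cdot}_1$, then there is a coupling of $X^{(n)}\sim\mu_f^{(n)}$ and $Z^{(n)}\sim\gamma$ with
\begin{equation}\label{eq: DJ}
\norm{X^{(n)}-Z^{(n)}}_\infty\leq L.
\end{equation}
Every limit of such a model therefore lies within distance $L$ of a free semicircular family in operator norm. This raises the question whether the limits of Lipschitz models, at least for small $L$, still live in free group factors. We show that they need not.

For the question to be meaningful, $f$ must not depend on $n$. Fix $\varphi\in C_c^\infty(\R;[-2,2])$ with $\varphi(t)=t$ on $[-1,1]$, and put $\varphi_R(t)=R\varphi(t/R)$. Let $\lambda_x$ denote the noncommutative law of a self-adjoint tuple $x$, that is, its family of joint moments. Let $\Sigma_R$ be the compact metrizable space of laws of $m$-tuples with $\norm{x}_\infty\leq R$. By an \emph{interaction} we mean a function
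\begin{equation}\label{eq: interaction}
f(x)=\Phi\big(\lambda_{(\varphi_R(x_1),\dots,\varphi_R(x_m))}\big),\qquad R>0,\quad \Phi\in C(\Sigma_{2R};\R).
\end{equation}
Such an $f$ is a limit, uniformly in $n$ and $x$, of polynomials in the quantities $\tr_n p(\varphi_R(x_1),\dots,\varphi_R(x_m))$. We call $f$ \emph{$L$-Lipschitz} if $|f(x)-f(y)|\leq L\norm{x-y}_1$ in every dimension.

Write $\ochi$ and $\uchi$ for microstates free entropy defined with $\limsup$ and with $\liminf$; our normalization is given in \S\ref{sec: prelim}. We say that $f$ \emph{selects} a bounded tuple $X$ if the following three statements hold.
\begin{enumerate}[(i)]
\item If $X^{(n)}\sim\mu_f^{(n)}$, then $\lambda_{X^{(n)}}\to\lambda_X$ almost surely as $n\to\infty$.
\item The free energy $n^{-2}\log Z_n(f)$ converges.
\item For both $\chi=\ochi$ and $\chi=\uchi$, the law of $X$ is the unique maximizer of $\chi-\frac12\norm{\cdot}_2^2-f$ among laws of bounded tuples.
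\end{enumerate}

\begin{introthm}\label{thm: main}
Let $m\geq2$ and $L>0$. Let $\Gamma$ be an infinite, residually finite, ICC group with property~{\rm(T)}, for instance $\SL_3(\Z)$. Then there is an $L$-Lipschitz interaction on $m$ matrices that selects a tuple $X$ for which $L(\Gamma)$ embeds in $pW^*(X)p$, for some nonzero projection $p\in W^*(X)$. In particular, $W^*(X)$ embeds in no free group factor.
\end{introthm}

The last assertion follows from the theorem of Connes and Jones \cite{CJ} that a property (T) factor cannot embed in an algebra with the Haagerup property. Thus no free transport map sends a semicircular family to $X$, although by \eqref{eq: DJ} the two can be placed within distance $L$ of each other. Likewise, no tuple in the algebra of a free Brownian motion has the law of $X$. So the stochastic control construction behind \eqref{eq: DJ} cannot be carried out inside that algebra in the limit.

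If $m$ and $L$ are not prescribed, we can describe the limit completely. Let $G$ be a symmetric generating set of $\Gamma$ with $m$ elements and $1\notin G$. We identify a family $(x_g)_{g\in G}$ satisfying $x_{g^{-1}}=x_g^*$ with a self-adjoint $m$-tuple. Its entries are $x_g$ for each involution $g\in G$, and $\sqrt2\re x_g$, $\sqrt2\im x_g$ for each remaining pair $\{g,g^{-1}\}$. In this way the canonical unitaries $u_g\in L(\Gamma)$ give a tuple $u$. Let $S$ be a standard free semicircular $m$-tuple, free from $L(\Gamma)$. Let $\Pi S$ be its $L^2$-orthogonal projection onto the space of tuples $B$ with $\sum_j[u_j,B_j]=0$. Finally, put
\[
\ad(a)=a\otimes1-1\otimes a^{\op},\qquad A(v,x)=\sum_{j=1}^m\ad(v_j)\ad(x_j),
\]
and let $\det$ be the Fuglede--Kadison determinant for $\tau\otimes\tau$.

\begin{introthm}\label{thm: explicit}
Let $\Gamma$ be as in Theorem \ref{thm: main}, and assume in addition that $L(\Gamma)$ has $1$-bounded entropy zero, as is the case for $\SL_3(\Z)$. For all sufficiently small $\eps>0$, the tuple $X=u+\eps\Pi S$ has the following properties.
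\begin{enumerate}[\rm(a)]
\item $W^*(X)\cong L(\Gamma)*L(\F_{m-1})$.
\item $\ochi(X)=\uchi(X)=\chi_0$, where
\[
\chi_0=\tfrac34+(m-1)\big(\tfrac12+\log\eps\big)+\log\det A(u,X)-\tfrac12\log\det A(u,u)>-\infty.
\]
\item There is $C<\infty$ such that every bounded self-adjoint tuple $X'$, in any tracial von Neumann algebra containing $X$, satisfies
\begin{equation}\label{eq: slope}
\ochi(X')\leq\uchi(X)+C\norm{X'-X}_1.
\end{equation}
\item For some $L<\infty$, there is an $L$-Lipschitz interaction that selects $X$.
\end{enumerate}
\end{introthm}

The closest earlier result we know is due to Brown \cite{Brown}. He showed that small free semicircular perturbations of generators of a Connes-embeddable property (T) factor have finite free entropy and do not embed in a free group factor. Our tuple is a variant of his. It is also a familiar principle that upper semicontinuity of entropy allows a given state to be made an equilibrium state of some continuous potential; compare \cite{Israel}, and \cite{Hiai} for equilibrium states in free probability. That principle gives no Lipschitz bound, and for matrix models it gives convergence only along a subsequence. Inequality \eqref{eq: slope} supplies both the bound and the full limit. It is delicate because closeness of $X'$ to $X$ does not in general put the microstates of $X'$ near those of $X$.

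The proof of \eqref{eq: slope} runs as follows. Property (T) and the identity $\sum_j[u_j,X_j]=0$ show that any algebra which nearly contains $X$ nearly contains $u$, with a linear bound. After a small increase in the dimension, every microstate of $X'$ then lies in a tube around the unitary orbit of a microstate of $u$. There are few such orbits, and the volume of a tube is given by a determinant whose first variation we control. We deduce Theorem \ref{thm: main} by running the resulting model in a corner of trace $1/K$, which multiplies the constant in \eqref{eq: slope} by $O(K^{-1/2})$.

Several of the tools are classical. The treatment of near inclusions through the basic construction goes back to Christensen \cite{Chr}, and its combination with property (T) to \cite{CJ,Popa}. Jung and Shlyakhtenko \cite{JS} applied property (T) to unitary orbits of microstates. The volume computation is an instance of Weyl's tube formula \cite{Weyl}. In the language of gauge theory, $\sum_j[u_j,X_j]=0$ is the Landau gauge condition and $A(u,X)$ is the Faddeev--Popov operator.

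\section{Preliminaries}\label{sec: prelim}

A tracial algebra is a von Neumann algebra $M$ with a faithful normal tracial state $\tau$. Tuples are bounded and self-adjoint unless we say otherwise, and their norms are defined as for matrices. We use the following known facts.

\begin{enumerate}[(F1)]
\item Let $W_1(\lambda,\lambda')$ be the infimum of $\norm{x-x'}_1$ over realizations of $\lambda,\lambda'$ in a common tracial algebra. Then $W_1$ is a lower semicontinuous metric on $\Sigma_R$. For one variable it is the classical Wasserstein distance \cite{BV}.
\item Let $d$ be a lower semicontinuous metric on a compact Hausdorff space. A continuous $d$-Lipschitz real function on a closed subset has a continuous extension to the whole space with the same Lipschitz constant \cite{Mat}.
\item If $\phi'\in C_c^\infty(\R)$ and $\phi'(t)=\int e^{ist}k(s)\,ds$, then $\norm{\phi(a)-\phi(b)}_1\leq\norm{k}_{L^1}\norm{a-b}_1$ for self-adjoint $a,b$, by Duhamel's formula. In particular $\varphi_R$ is $\norm{\cdot}_1$-Lipschitz with a constant $c_0$ independent of $R$.
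\item If $p,q$ are equivalent finite projections, there is a unitary $w$ with $wpw^*=q$ and $\norm{w-1}_s\leq3\norm{p-q}_s$ for $s=1,2$ \cite[Lemma 1.4]{Connes}.
\item The determinant $\det T=\exp\tau(\log|T|)$ is multiplicative \cite{FK}. Since $\log(1+t)\leq t$, we have $\log\det(1+T)\leq\re\tau(T)+\frac12\norm{T}_2^2$.
\end{enumerate}

On real subspaces and submanifolds of $\M_n^m$, we write $\vol$ for the volume associated with the inner product $\frac{n^2}{2\pi}\re\ip{\cdot,\cdot}_2$. Thus $d\gamma=e^{-n^2\norm{x}_2^2/2}\,d\vol$. For $\norm{X}_\infty\leq R$, set
\[
\ochi_R(X)=\inf_{\mathcal O}\limsup_{n\to\infty}\frac1{n^2}\log\vol\{x\in(\M_n)_{\sa}^m:\norm{x}_\infty\leq R,\ \lambda_x\in\mathcal O\},
\]
where $\mathcal O$ runs over neighborhoods of $\lambda_X$. This is an upper semicontinuous function of $\lambda_X\in\Sigma_R$. Put $\ochi=\sup_R\ochi_R$, and define $\uchi_R$ and $\uchi$ with $\liminf$ in place of $\limsup$. Voiculescu's entropy \cite{Voi94} is $\ochi+\frac m2\log2\pi$.

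Replacing $\vol$ by $\gamma$ gives $\ochi^{\gamma}=\ochi-\frac12\norm{\cdot}_2^2\leq0$, and similarly $\uchi^{\gamma}$. For one variable with distribution $\nu$, both versions equal
\begin{equation}\label{eq: one variable}
\chi^\gamma(\nu)=\iint\log|s-t|\,d\nu(s)\,d\nu(t)-\frac12\int s^2\,d\nu(s)+\frac34;
\end{equation}
see \cite{Voi94,BG}. The next lemma is a quantitative form of the truncation argument of \cite{Voi94,BB}.

\begin{lemma}\label{lem: truncation}
Let $R_0\geq0$, $\beta(s)=(|s|-R_0)_+$ and $\psi(s)=\int_0^s(1+\beta)^{-2}$. For either version of the entropy,
\[
\chi(X)\leq\chi_{R_0+1}(\psi(X_1),\dots,\psi(X_m))+4\sum_j\tau(\beta(X_j)).
\]
In particular, $\chi(X)=\chi_R(X)$ for $R\geq\norm{X}_\infty+1$.
\end{lemma}

\begin{proof}
We have $|\psi|\leq R_0+1$, and $a\mapsto\psi(a)$ is injective on $(\M_n)_{\sa}$. At a matrix with eigenvalues $s_i$, its Jacobian is the product of divided differences
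\[
\prod_{i,k}\frac{\psi(s_i)-\psi(s_k)}{s_i-s_k}\geq\prod_{i,k}(1+\beta(s_i))^{-2}(1+\beta(s_k))^{-2}\geq e^{-4n^2\tr_n\beta(a)}.
\]
Applied in each coordinate, the map sends microstates of $X$ to microstates of $\psi(X)$. This proves the inequality. For the last assertion take $R_0=\norm{X}_\infty$.
\end{proof}

\begin{lemma}\label{lem: Gaussian}
Let $T$ be a real linear operator on $((\M_n)_{\sa}^m,\norm{\cdot}_2)$ and let $Z\sim\gamma$. Then $\norm{TZ}_\infty\leq3\norm{T}$ with probability tending to $1$ as $n\to\infty$, uniformly in $T$.
\end{lemma}

\begin{proof}
Assume $\norm{T}=1$, and let $Z'$ be an independent copy of $Z$. The two tuples $TZ\pm(1-TT^*)^{1/2}Z'$ have law $\gamma$, and $TZ$ is their average.
\end{proof}

\section{From an entropy inequality to an interaction}

\begin{proposition}\label{prop: criterion}
Let $L_0>0$, and let $X$ be a tuple with $\uchi(X)>-\infty$. Suppose that
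\begin{equation}\label{eq: Gaussian slope}
\ochi^\gamma(X')\leq\uchi^\gamma(X)+L_0\norm{X'-X}_1
\end{equation}
for every tuple $X'$ in every tracial algebra containing $X$. Then $X$ is selected by a $3c_0L_0$-Lipschitz interaction.
\end{proposition}

\begin{proof}
Taking $X'=X$ shows that $\ochi^\gamma(X)=\uchi^\gamma(X)$; call this number $h$. Let $L=3c_0L_0$ and $R=L+3+\norm{X}_\infty$. The function $E=\ochi^\gamma-h$ on $\Sigma_R$ is bounded above, and it is upper semicontinuous by Lemma \ref{lem: truncation}.

For $i\in\Z$, the closed set $\mathcal K_i=\{E\geq2^{-i}\}$ has $W_1$-distance at least $2^{-i}/L_0$ from $\lambda_X$. If $\mathcal K_i$ is nonempty, (F1) and (F2) give a continuous $2L_0$-Lipschitz function $\Phi_i:\Sigma_{2R}\to[0,2^{1-i}]$ that vanishes at $\lambda_X$ and equals $2^{1-i}$ on $\mathcal K_i$. If $\mathcal K_i$ is empty, as it is for all sufficiently negative $i$, put $\Phi_i=0$. Then $\sup_i\Phi_i$ is a uniform limit of finite maxima, so it is continuous. It is $2L_0$-Lipschitz, it dominates $E$ on $\Sigma_R$, and it vanishes at $\lambda_X$. Define
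\[
\Phi(\lambda)=\sup_i\Phi_i(\lambda)+\sum_{w}c_w|\lambda(w)-\lambda_X(w)|.
\]
Here $w$ runs over monomials, and the $c_w>0$ are so small that the series converges uniformly and is $L_0$-Lipschitz. We have $\Phi(\lambda_X)=0$ and $\Phi>E$ on $\Sigma_R\setminus\{\lambda_X\}$. By (F3), the interaction $f$ given by \eqref{eq: interaction} is $L$-Lipschitz.

Since $f(x)=\Phi(\lambda_x)$ for $\norm{x}_\infty\leq R$, integrating over microstates of $X$ gives $\liminf n^{-2}\log Z_n(f)\geq h$. For closed $\mathcal K\subset\Sigma_R$, a finite cover by small neighborhoods gives
\[
\limsup_{n\to\infty}\frac1{n^2}\log\int_{\{\norm{x}_\infty\leq R,\ \lambda_x\in\mathcal K\}}e^{-n^2f}\,d\gamma\leq h+\max_{\mathcal K}(E-\Phi).
\]
The right side is at most $h$, and it is strictly smaller if $\lambda_X\notin\mathcal K$. By \eqref{eq: DJ}, the probability $\mu_f^{(n)}(\norm{x}_\infty>R)$ is at most $\gamma(\norm{x}_\infty>3)$, which is exponentially small in $n$. Hence $n^{-2}\log Z_n(f)\to h$, and the Borel--Cantelli lemma gives almost sure convergence to $\lambda_X$.

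By construction $\lambda_X$ is the unique maximizer of $\ochi^\gamma-f$ in $\Sigma_R$. If $\norm{X'}_\infty>R$, then the microstates of $X'$ have a fixed positive proportion of their eigenvalues outside $[-R,R]$. Under the coupling \eqref{eq: DJ}, this forces the same proportion of eigenvalues of $Z^{(n)}$ to lie outside $[-3,3]$. That event has probability at most $e^{-cn^2}$ \cite{BG}, so $\ochi^\gamma(X')-f(X')\leq h-c$. Uniqueness for $\uchi$ follows because $\uchi\leq\ochi$, with equality at $X$.
\end{proof}

\section{Proof of Theorem \ref{thm: explicit} via property (T)}

Throughout this section, $\Gamma$, $G$ and $u$ are as in Theorem \ref{thm: explicit}. The hypothesis on $1$-bounded entropy \cite{Jung,Hayes} is used in the following form.
\begin{enumerate}
\item[(H)] For each $\eta>0$ there is a neighborhood $\mathcal O$ of $\lambda_u$ such that, for all large $n$, the set $\{v\in(\M_n)_{\sa}^m:\norm{v}_\infty\leq2,\ \lambda_v\in\mathcal O\}$ is covered by the $\eta$-neighborhoods, in $\norm{\cdot}_2$, of at most $e^{\eta n^2}$ unitary conjugation orbits.
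\end{enumerate}
By \cite{Hayes}, this holds for a direct product of two infinite groups. It also holds for a group generated by a sequence of elements of infinite order in which consecutive terms commute. The elementary matrices $e_{12},e_{13},e_{23},e_{21},e_{31},e_{32}$ form such a sequence in $\SL_3(\Z)$.

The passage between the coordinates $(x_g)$ and $(x_j)$ is unitary, and $\sum_jx_j\otimes y_j=\sum_gx_{g^{-1}}\otimes y_g$. A \emph{representation tuple} is one of the form $(\pi(g))_{g\in G}$ for a unitary representation $\pi$ of $\Gamma$ in a tracial algebra $M$. For a vector $\xi$ in a Hilbert $M$-bimodule, write
\[
d_{x,y}\xi=(x_j\xi-\xi y_j)_j,\qquad d_x=d_{x,x}.
\]
Then $A(v,x)$ acts as $d_v^*d_x$. Property (T) provides $\kappa>0$ such that, for all representation tuples $v,v'$,
\begin{equation}\label{eq: Kazhdan}
\norm{d_{v,v'}\xi}\geq\kappa\norm{\xi-\xi_0},
\end{equation}
where $\xi_0$ is the projection of $\xi$ onto $\ker d_{v,v'}$. The vector $\xi_0$ lies in the closed convex hull of $\{\pi(g)\xi\pi'(g)^*:g\in\Gamma\}$. Since $\Gamma$ is infinite, $d_u$ is injective on $L^2(M)\otimes L^2(M)$, and so $\Delta:=A(u,u)\geq\kappa^2$.

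We call $B$ \emph{normal} to $v$ if $\sum_j[v_j,B_j]=0$, and we put $\varrho=\kappa/(8\sqrt m)$.

\begin{lemma}\label{lem: rigidity}
Let $v,v'$ be representation tuples in $M$. Let $B,B'$ be normal to $v,v'$ respectively, with $\norm{B}_\infty,\norm{B'}_\infty\leq\varrho$, and let $x=v+B$.
\begin{enumerate}[\rm(a)]
\item $\frac12\norm{v-v'}_2^2\leq\norm{x-v'}_2^2-\norm{B}_2^2\leq\frac32\norm{v-v'}_2^2$.
\item If $v+B=v'+B'$, then $v=v'$.
\item $\re\ip{d_v\xi,d_x\xi}\geq\frac34\norm{d_v\xi}^2$ for every vector $\xi$ in a Hilbert $M$-bimodule.
\item $\norm{v-E_N(v)}_2\leq2\norm{x-E_N(x)}_2$ for every von Neumann subalgebra $N\subset M$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v_j\xi_0=\xi_0v_j'$ for all $j$, then
\[
d_{v,v'}^*d_{B,B'}\xi_0=\sum_j[v_j,B_j]\xi_0-\xi_0\sum_j[v_j',B_j']=0.
\]
Moreover $\norm{d_{B,B'}(\xi-\xi_0)}\leq2\varrho\sqrt m\norm{\xi-\xi_0}\leq\frac14\norm{d_{v,v'}\xi}$ by \eqref{eq: Kazhdan}. Therefore
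\[
|\ip{d_{v,v'}\xi,d_{B,B'}\xi}|\leq\tfrac14\norm{d_{v,v'}\xi}^2.
\]
Taking $\xi=1$ gives (b), and taking also $B'=0$ gives (a). Taking $(v',B')=(v,B)$ gives (c). For (d), apply (c) to the Jones projection $e_N\in L^2(\ip{M,e_N},\Tr)$, and use that $\norm{[a,e_N]}_2^2=2\norm{a-E_N(a)}_2^2$ for self-adjoint $a$.
\end{proof}

By residual finiteness, there are representation tuples $u^{(n)}\in(\M_n)_{\sa}^m$, defined for every $n$, that converge in law to $u$. Indeed, take copies of the regular representation of a suitable finite quotient of order $o(n)$, and fill the remaining dimensions with the trivial representation. Let $\Pi_n$ be the orthogonal projection onto the tuples normal to $u^{(n)}$.

\begin{lemma}\label{lem: noise}
We have $\norm{\Pi S}_\infty\leq3$ and $\norm{\Pi S}_2^2=m-1$. If $Z\sim\gamma$, then $(u^{(n)},\Pi_nZ)$ converges in law to $(u,\Pi S)$, in probability.
\end{lemma}

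\begin{proof}
Let $\phi_k$ be real polynomials converging to $1/s$ uniformly on $[\kappa^2,4m]$. For a representation tuple $v$, put $\Pi^{k}=1-d_v\phi_k(d_v^*d_v)d_v^*$. By \eqref{eq: Kazhdan}, $\Pi^k$ is within $\eta_k$ of the projection onto $\ker d_v^*$, where $\eta_k\to0$ independently of $v$.

The entries of $\Pi^kZ$ are polynomials in $(u^{(n)},Z)$, so they converge jointly with $u^{(n)}$ to those of $\Pi^kS$ by asymptotic freeness \cite{Voi98}. By Lemma \ref{lem: Gaussian}, with high probability $\norm{\Pi^kZ-\Pi_nZ}_\infty\leq3\eta_k$ and $\norm{\Pi_nZ}_\infty\leq3$. Hence $\Pi^kS$ is Cauchy in operator norm, its limit $\Pi S$ has norm at most $3$, and the asserted convergence holds.

The spectral distribution of $A(u^{(n)},u^{(n)})$ tends to that of $\Delta\geq\kappa^2$. So $\Pi_n$ has rank $(m-1+o(1))n^2$, which gives the $2$-norm.
\end{proof}

From now on $B=\eps\Pi S$, $X=u+B$ and $3\eps\leq\varrho$. Lemma \ref{lem: rigidity}(d) with $N=W^*(X)$ shows that
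\begin{equation}\label{eq: recovery}
W^*(X)=W^*(u,B).
\end{equation}

To describe this algebra, let $\mathcal E$ be the set of oriented edges $\alpha=(h,hg)$ of the Cayley graph, and put $c_\alpha=u_hS_gu_{hg}^*$. Then $c_\alpha^*=c_{\bar\alpha}$, where $\bar\alpha$ is the reversed edge. In the free Wick formula over $L(\Gamma)$, an adjacent pair $c_\alpha c_{\alpha'}$ contracts to the scalar $1$ if $\alpha'=\bar\alpha$, and to $0$ otherwise. It follows by induction that the $c_\alpha$ form a free circular family, with one element for each unoriented edge. It also follows that $W^*(u,S)=Q\rtimes\Gamma$, where $Q=W^*(c_\alpha:\alpha\in\mathcal E)$ and $\Gamma$ acts by translating edges.

Let $Q_{\leq k}$ be the $L^2$-closure of the polynomials of degree at most $k$ in the $c_\alpha$. The Haagerup--Bo\.zejko inequality \cite[Theorem 5.3.4]{BS} gives
\begin{equation}\label{eq: Haagerup}
\norm{a}\leq(k+1)^{3/2}\norm{a}_2\qquad\text{for }a\in Q_{\leq k}.
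\end{equation}

\begin{proof}[Proof of Theorem \ref{thm: explicit}(a)]
Identify the closed linear span of the $c_\alpha$ with $\ell^2(\mathcal E)$. To a tuple $y$ associate the function $(h,hg)\mapsto u_hy_gu_{hg}^*$ on $\mathcal E$, and to an element $\theta$ the function $h\mapsto u_h\theta u_h^*$ on $\Gamma$. Under this correspondence, $d_u$ and $d_u^*$ become the graph gradient $\partial$ and its adjoint. Hence the elements $u_hB_gu_{hg}^*$ span the closed $*$-invariant subspace $\mathcal L=\ell^2(\mathcal E)\ominus\partial\ell^2(\Gamma)$. Since $\partial$ is bounded below, $\mathcal L$ has von Neumann dimension $m-1$.

We claim that $\mathcal L_{\sa}\cong\ell^2_\R(\Gamma)^{m-1}$ as real representations. Take a maximal equivariant partial isometry between the two spaces. The complexifications of the two remaining subspaces have equal dimension, so they are isomorphic because $L(\Gamma)$ is a factor. If they were nonzero, the real or the imaginary part of an isomorphism would be a nonzero real intertwiner, and its polar part would contradict maximality. This proves the claim.

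Thus there are $s_1,\dots,s_{m-1}\in\mathcal L_{\sa}$ whose translates form an orthonormal basis of $\mathcal L$, and hence a free semicircular family. By \eqref{eq: recovery},
\[
W^*(X)=W^*(\mathcal L)\rtimes\Gamma\cong\big(\mathop{\ast}_{\Gamma}L(\F_{m-1})\big)\rtimes\Gamma\cong L(\Gamma)*L(\F_{m-1}).\qedhere
\]
\end{proof}

We next study the determinant. For small $\eps$, the operator $A:=A(u,X)=\Delta+\eps A(u,\Pi S)$ is invertible. Define bounded elements
\[
b_j=(\id\otimes\tau-\tau\otimes\id)\big(\ad(X_j)A^{-1}\big).
\]
For any tuple $y$ in a larger tracial algebra, they satisfy $(\tau\otimes\tau)(A^{-1}A(y,X))=\sum_j\tau(b_jy_j)$. The point of the next lemma is that $\zeta$ is bounded; a solution in $L^2$ would only give a Lipschitz estimate for $\norm{\cdot}_2$.

\begin{lemma}\label{lem: bounded}
For small $\eps$, there is $\zeta\in Q$ with $\sum_j[u_j,[X_j,\zeta]]=\sum_j[u_j,b_j]$.
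\end{lemma}

\begin{proof}
The Neumann series for $A^{-1}$ gives $\sum_j[u_j,b_j]=\sum_{k\geq0}\eps^kz_k$, with $\norm{z_k}_2\leq C^{k+1}$ and $\tau(z_k)=0$. We claim that $z_k\in Q_{\leq k}$.

Say that the elements of $Qu_h$ have type $h$. Then $u_g$ and $(\Pi S)_g$ have type $g$, with degrees $0$ and $1$ in the $c_\alpha$. Both $\Delta$ and $A(u,\Pi S)$ are sums of tensors $a\otimes(a')^{\op}$ in which $a$ and $a'$ have mutually inverse types, and products of such tensors have the same form. The trace vanishes on every type other than $1$. So multiplying such a tensor by $\ad(X_g)$ and applying either partial trace gives an element of type $g$, and its commutator with $u_{g^{-1}}$ lies in $Q$. The coefficient of $\eps^k$ contains $k$ factors $\Pi S$. The claim follows by approximating $\Delta^{-1}$ in norm by polynomials in $\Delta$.

The group $\Gamma$ has no invariant vectors in $L^2(Q)\ominus\C$. Hence $d_u^*d_u$ is invertible on each space $Q_{\leq k}\ominus\C$, with inverse of norm at most $\kappa^{-2}$. The $L^2$-bounded operator $d_u^*d_{\Pi S}$ maps $Q_{\leq k}$ into $Q_{\leq k+1}\ominus\C$. We may therefore define $\zeta_{-1}=0$ and
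\[
\zeta_k=(d_u^*d_u)^{-1}(z_k-d_u^*d_{\Pi S}\zeta_{k-1})\in Q_{\leq k}.
\]
The norms $\norm{\zeta_k}_2$ grow at most exponentially. By \eqref{eq: Haagerup}, $\zeta=\sum_k\eps^k\zeta_k$ converges in operator norm for small $\eps$, and it solves the equation.
\end{proof}

We now fix $\eps$. Replacing $\zeta$ by its conditional expectation, we may assume $\zeta\in W^*(X)$. The constants $C$ below may depend on $\Gamma$, $G$, $\eps$ and the stated norm bounds, but not on $\delta$.

\begin{lemma}\label{lem: determinant}
Let $x,v$ be tuples in a tracial algebra containing $X$. Suppose that $\lambda_v=\lambda_u$, that $x$ is normal to $v$, that $\norm{x}_\infty\leq R$, and that
\[
\norm{x-X}_1\leq\delta,\qquad\norm{x-v}_2^2\leq\norm{B}_2^2+\delta.
\]
Then $\log\det A(v,x)\leq\log\det A+C\delta$.
\end{lemma}

\begin{proof}
We have $\norm{X-v}_2^2\leq\norm{B}_2^2+C\delta$, so $\norm{v-u}_2^2\leq C\delta$ by Lemma \ref{lem: rigidity}(a). Applying \eqref{eq: Kazhdan} to $\xi=1$ gives a bounded $\theta$ with $v_j(1+\theta)=(1+\theta)u_j$ and $\norm{\theta}_2^2\leq C\delta$. Thus
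\begin{equation}\label{eq: inner}
v_j-u_j=[\theta,u_j]-(v_j-u_j)\theta,\qquad\norm{(v_j-u_j)\theta}_1\leq C\delta.
\end{equation}
The two normality conditions give $\sum_j[v_j-u_j,X_j]=-\sum_j[v_j,x_j-X_j]$. Together with \eqref{eq: inner}, this yields $\norm{\sum_j[[\theta,u_j],X_j]}_1\leq C\delta$. By Lemma \ref{lem: bounded},
\[
\sum_j\tau(b_j[\theta,u_j])=\tau\Big(\theta\sum_j[u_j,[X_j,\zeta]]\Big)=\tau\Big(\zeta\sum_j[[\theta,u_j],X_j]\Big)=O(\delta).
\]
Using \eqref{eq: inner} again, we obtain $\sum_j\tau(b_j(v_j-u_j))=O(\delta)$.

Now write $A(v,x)=A(1+T)$, where $T=A^{-1}\big(A(v-u,X)+A(v,x-X)\big)$. The estimate just proved and the bound on $\norm{x-X}_1$ give $|(\tau\otimes\tau)(T)|\leq C\delta$. Also $\norm{T}_2^2\leq C(\norm{v-u}_2^2+\norm{x-X}_2^2)\leq C\delta$. The lemma follows from (F5).
\end{proof}

For $v\in(\M_n)_{\sa}^m$, let $H_v\subset U_n$ be its stabilizer under conjugation, with Lie algebra $\mathfrak h_v\subset\mathfrak u_n$. Let $\mathcal N_v=(d_v\mathfrak u_n)^\perp$ be the space of tuples normal to $v$. Let $J(v,x)$ be the absolute determinant of the map $\mathfrak h_v^\perp\to d_v\mathfrak u_n$ that sends $\theta$ to the orthogonal projection of $d_x\theta$.

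\begin{lemma}\label{lem: tubes}
\begin{enumerate}[\rm(a)]
\item For every $H_v$-invariant Borel set $\mathcal A\subset\mathcal N_v$,
\[
\vol\{w(v+y)w^*:w\in U_n,\ y\in\mathcal A\}\leq\vol(U_n/H_v)\int_{\mathcal A}J(v,v+y)\,d\vol(y).
\]
Equality holds if $v$ is a representation tuple and $\norm{y}_\infty\leq\varrho$ on $\mathcal A$.
\item Let $(v_n,x_n)$ be bounded in operator norm and converge in law to $(v,x)$, with $\lambda_v=\lambda_u$. Then $n^{-2}\dim\mathcal N_{v_n}\to m-1$, $n^{-2}\log\vol(U_n/H_{v_n})\to\frac34$, and
\[
\limsup_{n\to\infty}n^{-2}\log J(v_n,x_n)\leq\log\det A(v,x)-\tfrac12\log\det\Delta.
\]
If each $v_n$ is a representation tuple and $x_n-v_n\in\mathcal N_{v_n}$ has operator norm at most $\varrho$, then $n^{-2}\log J(v_n,x_n)$ converges to the right side.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the map $[w,y]\mapsto w(v+y)w^*$ on $U_n\times_{H_v}\mathcal N_v$. Its derivative at $[1,y]$ sends $(\theta,y')\in\mathfrak h_v^\perp\times\mathcal N_v$ to $y'-d_{v+y}\theta$. This is block triangular, with Jacobian $J(v,v+y)$. The area formula gives the inequality. In the stated case the map is injective by Lemma \ref{lem: rigidity}(b), so equality holds.

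(b) The spectral distribution of $A(v_n,v_n)$ tends to that of $\Delta$, so only $o(n^2)$ of its eigenvalues lie below $\kappa^2/2$. In particular $\dim H_{v_n}=o(n^2)$, which gives the first limit. Stirling's formula gives
\[
\log\vol(U_n)=\log\frac{(n/2\pi)^{n^2/2}(2\pi)^{n(n+1)/2}}{\prod_{k<n}k!}=\tfrac34n^2+o(n^2).
\]
The stabilizer is a product of groups $U_{k_i}\otimes1_{l_i}$ with $\sum_ik_il_i=n$. The volume of each factor is $(nl_i/k_i)^{k_i^2/2}e^{O(k_i^2)}$, and $1\leq nl_i/k_i\leq(n/k_i)^2$. With $t_i=k_i/n$, it follows that
\[
n^{-2}|\log\vol(H_{v_n})|\leq\sum_it_i^2\big(C+\log(1/t_i)\big).
\]
This tends to $0$, since $\sum_it_i\leq1$ and $\max_it_i^2\leq n^{-2}\dim H_{v_n}\to0$.

Up to rank $o(n^2)$, the projection onto the range of $d_{v_n}$ equals $d_{v_n}\phi(d_{v_n}^*d_{v_n})d_{v_n}^*$, where $\phi(s)=1/\max(s,\kappa^2/2)$. The singular values of the map defining $J(v_n,x_n)$ are bounded, and therefore their distribution converges to that of $|A(v,v)^{-1/2}A(v,x)|$. The inequality follows from upper semicontinuity of the logarithm. In the last case, Lemma \ref{lem: rigidity}(c) and \eqref{eq: Kazhdan} bound these singular values below by $3\kappa/4$, so the logarithmic integrals converge.
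\end{proof}

\begin{lemma}\label{lem: lower}
$\uchi(X)\geq\chi_0$.
\end{lemma}

\begin{proof}
Let $\mathcal A_n$ consist of those $y\in\mathcal N_{u^{(n)}}$ with $\norm{y}_\infty\leq3\eps$ for which the law of $(u^{(n)},y)$ lies in a neighborhood of the law of $(u,B)$. If these neighborhoods shrink slowly enough, then $\eps\Pi_nZ\in\mathcal A_n$ with probability tending to $1$, by Lemmas \ref{lem: Gaussian} and \ref{lem: noise}.

The density of $\eps\Pi_nZ$ is $\eps^{-D}\exp(-n^2\norm{y}_2^2/2\eps^2)$, where $D=\dim\mathcal N_{u^{(n)}}$. On $\mathcal A_n$ we have $\norm{y}_2^2=(m-1)\eps^2+o(1)$. Hence $n^{-2}\log\vol(\mathcal A_n)\to(m-1)(\frac12+\log\eps)$. The conjugates of $u^{(n)}+\mathcal A_n$ are microstates of $X$, and the equality cases of Lemma \ref{lem: tubes} give their volume.
\end{proof}

For the upper bound we need a microstate of $u$ near each microstate of $X'$. There may be none of the same size, so we enlarge the matrices slightly. Let $n'=\lceil(1+t)n\rceil$, and regard $\M_n$ as the upper left corner of $\M_{n'}$.

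\begin{lemma}\label{lem: nearby}
For each $R$ there are constants $C_1,C_2$ with the following property. Let $\norm{X'-X}_1\leq\delta$, and suppose that $t=C_1\delta$ lies in $(0,\frac12)$. Let $x$ be a tuple with $\norm{x}_\infty\leq R$ in a tracial ultraproduct $\mathcal M=\prod_\omega\M_{n'}$, whose corner in $N=\prod_\omega\M_n$ has the law of $X'$. Then:
\begin{enumerate}[\rm(a)]
\item some tracial algebra containing $\mathcal M$ contains a copy $\tilde X$ of $X$ with $\norm{x-\tilde X}_1\leq C_2\delta$;
\item $\mathcal M$ itself contains a copy $v$ of $u$ with $\norm{x-v}_2^2\leq\norm{B}_2^2+C_2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $X'$ with the corner of $x$, and let $M=N*_{W^*(X')}W^*(X,X')$. Since $\norm{X-X'}_2^2\leq C\delta$, Lemma \ref{lem: rigidity}(d) gives
\begin{equation}\label{eq: near inclusion}
\norm{u-E_N(u)}_2^2\leq C\delta.
\end{equation}
The basic construction $M_1=\ip{M,e_N}$ is a semifinite factor, with $\Tr e_N=1$ and $e_NM_1e_N=Ne_N$. By \eqref{eq: Kazhdan} and \eqref{eq: near inclusion}, there is a positive contraction $\xi_0\in M_1$ commuting with $L(\Gamma)$ such that $\norm{\xi_0-e_N}_2^2\leq C\delta$. Its spectral projection $p=1_{[1/2,1]}(\xi_0)$ is a nearest projection to $\xi_0$ in $\norm{\cdot}_2$. Therefore
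\[
|\Tr p-1|\leq\norm{p-e_N}_2^2\leq C_1\delta=t.
\]
This defines $C_1$, which depends only on $R$ and the fixed data.

We have $\mathcal M=(1\oplus q)\M_2(N)(1\oplus q)$ for a projection $q\in N$ of trace $t$. By Lemma \ref{lem: noise}, every nonzero corner of $N$ contains a copy of $(u,X)$. Let $(\tilde u,\tilde X)$ be the direct sum of $(u,X)$ and such a copy in $qNq$. It lies in $(1\oplus q)\M_2(M)(1\oplus q)$ and has the law of $(u,X)$. The entries of $x-(X'\oplus0)$ are bounded and have rank at most $2t$, so (a) follows.

For (b), choose a projection $q'\in N$ of trace $1+t-\Tr p\in[0,2t]$, and a copy $u'$ of $u$ in $q'Nq'$, with $u'=0$ if $q'=0$. The projections $p\oplus q'e_N$ and $e_N\oplus qe_N$ in $\M_2(M_1)$ both have trace $1+t$, and their squared distance is at most $4t$. By (F4), a unitary $w$ with $\norm{w-1}_2^2\leq C\delta$ conjugates the first to the second. The corner of $\M_2(M_1)$ under $e_N\oplus qe_N$ is canonically $\mathcal M$, so
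\[
v=w(pu\oplus u'e_N)w^*
\]
defines a tuple in $\mathcal M$. It has the law of $u$, because $a\mapsto\Tr(pa)$ is a normal trace on the factor $L(\Gamma)$.

Since $pu_j=pu_jp$ and $e_Nu_je_N=E_N(u_j)e_N$, we have $\norm{v-(E_N(u)\oplus0)}_2^2\leq C\delta$ in $\mathcal M$. By \eqref{eq: near inclusion}, $\norm{v-\tilde u}_2^2\leq C\delta$. Lemma \ref{lem: rigidity}(a) now gives $\norm{\tilde X-v}_2^2\leq\norm{B}_2^2+C\delta$, and (b) follows from (a).
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{thm: explicit}]
We prove that
\begin{equation}\label{eq: goal}
\ochi(X')\leq\chi_0+C\delta\qquad\text{whenever }\norm{X'-X}_1\leq\delta\text{ and }\delta>0.
\end{equation}
Together with Lemma \ref{lem: lower}, this gives (b) and (c). Since $\frac12\norm{X'}_2^2\geq\frac12\norm{X}_2^2-\norm{X}_\infty\norm{X'-X}_1$, part (d) then follows from Proposition \ref{prop: criterion}.

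\emph{Step 1: reductions.} Apply Lemma \ref{lem: truncation} to $X'$ with $R_0=\norm{X}_\infty$. By (F1) we have $\sum_j\tau(\beta(X_j'))\leq\delta$, and $|\psi(s)-s|\leq\beta(s)$. So it suffices to prove \eqref{eq: goal} for $\ochi_{R_0+1}(X')$ when $\norm{X'}_\infty\leq R_0+1$. This entropy is bounded above, so we may also assume that $\delta$ is small and that the entropy is finite.

Along a subsequence of $n$, choose Borel sets $\Omega_n$ of tuples of norm at most $R_0+1$ whose laws converge uniformly to $\lambda_{X'}$, and such that $n^{-2}\log\vol(\Omega_n)\to\ochi_{R_0+1}(X')$. Take $R=R_0+4$, and let $t$ and $n'$ be as in Lemma \ref{lem: nearby}. Let $\Omega_n'\subset(\M_{n'})_{\sa}^m$ consist of the tuples whose corner is in $\Omega_n$ and whose remaining part has norm at most $3$. By Lemma \ref{lem: Gaussian}, the admissible remaining parts have Gaussian measure, and hence volume, at least $\frac12$ for large $n$. Changing the normalization from $n$ to $n'$ only increases the volume of the corner. Thus $\vol(\Omega_n')\geq\frac12\vol(\Omega_n)$.

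\emph{Step 2: few orbits.} For each $x\in\Omega_n'$ there is a matrix tuple $v$ with $\norm{v}_\infty\leq2$, whose law is within $o(1)$ of $\lambda_u$, and such that
\begin{equation}\label{eq: distance}
\norm{x-v}_2^2\leq\norm{B}_2^2+C_2\delta+o(1).
\end{equation}
The errors are uniform in $x$. Otherwise a sequence of counterexamples would define an element of an ultraproduct that contradicts Lemma \ref{lem: nearby}(b).

By (H) and a diagonal argument, these tuples $v$ contain a subfamily $\mathcal F_n$ of cardinality $e^{o(n^2)}$ whose orbits approximate all of them within $o(1)$. For $x\in\Omega_n'$, let $v_x$ be a nearest point to $x$ in the union of these orbits. Then $v_x$ satisfies \eqref{eq: distance}, and $x-v_x\in\mathcal N_{v_x}$ by minimality.

\emph{Step 3: the Jacobian.} Consider any sequence of points $x\in\Omega_n'$, and pass to an ultraproduct. By Lemma \ref{lem: nearby}(a), the limit of $(v_x,x)$ satisfies the hypotheses of Lemma \ref{lem: determinant} with respect to $\tilde X$, with $C_2\delta$ in place of $\delta$. Lemma \ref{lem: tubes}(b) then shows that, uniformly in $x$,
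\begin{equation}\label{eq: Jacobian}
(n')^{-2}\log J(v_x,x)\leq\log\det A-\tfrac12\log\det\Delta+C\delta+o(1).
\end{equation}

\emph{Step 4: the volume.} For $v\in\mathcal F_n$, let $\mathcal A_v$ be the set of $y\in\mathcal N_v$ such that the pair $(v,v+y)$ satisfies the bounds \eqref{eq: distance} and \eqref{eq: Jacobian}. This set is $H_v$-invariant, and the conjugates of the sets $v+\mathcal A_v$ cover $\Omega_n'$. Since $\norm{B}_2^2=(m-1)\eps^2$, comparison with the Gaussian density used in Lemma \ref{lem: lower} gives
\[
(n')^{-2}\log\vol(\mathcal A_v)\leq(m-1)\big(\tfrac12+\log\eps\big)+C\delta+o(1).
\]
We apply Lemma \ref{lem: tubes} and sum over $\mathcal F_n$ to get $(n')^{-2}\log\vol(\Omega_n')\leq\chi_0+C\delta+o(1)$. Hence $\ochi_{R_0+1}(X')\leq(1+t)^2(\chi_0+C\delta)$. Since $t=C_1\delta$, this proves \eqref{eq: goal}.
\end{proof}

\section{Proof of the main result via a small corner}

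It remains to reduce both the number of matrices and the Lipschitz constant. We detach a few small islands from the spectrum of the first matrix, and store the given tuple in the blocks of the second matrix that connect them.

\begin{proposition}\label{prop: corner}
Let $Y$ be an $r$-tuple with $\uchi(Y)>-\infty$ that satisfies \eqref{eq: slope} with some constant. For every $m\geq2$ and $L_0>0$, there is an $m$-tuple $X$ with $\uchi(X)>-\infty$ that satisfies \eqref{eq: Gaussian slope}, and such that $W^*(Y)$ embeds in a corner of $W^*(X)$.
\end{proposition}

\begin{proof}
We add a large scalar to each $Y_j$. By Lemma \ref{lem: truncation}, we may then assume that $Y_j\geq1$ and that $\uchi(Y)$ is computed by microstates with spectrum in a fixed compact subset of $[1,\infty)$.

\emph{Step 1: the first matrix.} Let $\sigma$ be the semicircle law on $[-2,2]$, and let $\sigma_i$ be the semicircle law on $[2+(2i+1)a,\,2+(2i+2)a]$. For an integer $K>r+1$, put
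\[
\nu=\Big(1-\frac{r+1}K\Big)\sigma+\frac1K\sum_{i=0}^r\sigma_i,\qquad\eta(s)=2\,\mathrm{p.v.}\!\int\frac{d\nu(t)}{s-t}-s.
\]
With $\sigma$ in place of $\nu$, the function $\eta$ vanishes on $[-2,2]$ and equals $-\sqrt{s^2-4}$ for $s>2$. The Hilbert transforms of $\sigma$ and the $\sigma_i$ are bounded. We can therefore fix $a>0$ so that $|\eta|\leq L_0/2$ on the support of $\nu$ for all large $K$. From now on, constants may depend on $Y$ and $a$, but not on $K$.

Let $T$ be the nondecreasing map that carries $\nu$ to a compactly supported measure $\nu'$. In \eqref{eq: one variable}, use the inequalities
\[
\log\frac{T(s)-T(t)}{s-t}\leq\frac{(T(s)-s)-(T(t)-t)}{s-t},\qquad\frac{T(s)^2-s^2}2\geq s(T(s)-s).
\]
Integrate the first over $|s-t|>h$ and let $h\to0$. The truncated Hilbert transforms converge boundedly because $\nu$ has a H\"older density. We obtain
\begin{equation}\label{eq: first matrix}
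\chi^\gamma(\nu')\leq\chi^\gamma(\nu)+\int(T(s)-s)\eta(s)\,d\nu(s)\leq\chi^\gamma(\nu)+\tfrac12L_0W_1(\nu,\nu').
\end{equation}

\emph{Step 2: splitting the Gaussian measure.} Let $x\sim\gamma$ and $k=\lfloor n/K\rfloor$. Starting from the top, divide the eigenvalues of $x_1$ into groups of size $k$, numbered $0,\dots,K-1$; fewer than $K$ are left over. Choose a uniformly random orthonormal basis in each of the corresponding spectral subspaces. In the resulting basis $x_1$ is block diagonal and, given its eigenvalues, its blocks are independent and unitarily invariant. The other matrices remain independent GUE matrices.

For $1\leq j\leq r$, write the $(0,j)$ block of $x_2$ in polar form as $\sqrt{k/n}\,y_jw_j$, with $y_j\geq0$. The $w_j$ are Haar unitaries, and the $y_j$ are independent of each other and of all the remaining data. The matrix $y_j^2$ has density proportional to $e^{-k\Tr(\cdot)}$ on the positive cone. By a change of variables, the tuple $y$ has density $\exp(-k^2(\mathcal I(y)+c_k))$ with respect to $\vol$ on positive tuples, where
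\[
\mathcal I(y)=\sum_{j=1}^r\Big(\tau(y_j^2)-(\tau\otimes\tau)\log(y_j\otimes1+1\otimes y_j)\Big).
\]
Stirling's formula shows that $c_k$ tends to $c=-3r/4$.

\emph{Step 3: the tuple $X$.} Cut $\nu$, from the top, into $K$ consecutive pieces of equal mass, and normalize them to probability measures $\nu_0,\dots,\nu_{K-1}$. The first $r+1$ of these are the islands. Let $P$ be freely generated by $W^*(Y)$, self-adjoint elements $D_j$ with laws $\nu_j$, and Haar unitaries $V_1,\dots,V_r$. Let $S_2,\dots,S_m$ be a standard free semicircular family, free from $\M_K\otimes P$. With $p_j=E_{jj}\otimes1$, define
\[
X_1=\sum_{j=0}^{K-1}E_{jj}\otimes D_j,\qquad X_2=S_2+2\re\sum_{j=1}^r\big(K^{-1/2}E_{0j}\otimes Y_jV_j-p_0S_2p_j\big),
\]
and $X_i=S_i$ for $i\geq3$. Then $\norm{X}_\infty\leq C$. The $p_j$ are spectral projections of $X_1$, and $Kp_0X_2p_jX_2p_0=E_{00}\otimes Y_j^2$ for $1\leq j\leq r$. Hence $W^*(Y)$ embeds in $p_0W^*(X)p_0$, and we identify $Y$ with its image.

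In Step 2, condition on any bounded sequence of spectra of $x_1$ converging to $\nu$, and on any bounded sequence of tuples $y$ converging in law to $Y$. By asymptotic freeness \cite{Voi98}, $x$ then converges in law to $X$ in probability, and it stays bounded with high probability. The leftover rows and columns do not affect the limit. Since $x_1$ and $y$ are independent,
\begin{equation}\label{eq: corner lower}
\uchi^\gamma(X)\geq\chi^\gamma(\nu)+K^{-2}\big(\uchi(Y)-\mathcal I(Y)-c\big)>-\infty.
\end{equation}

\em{Step 4: an upper bound.} \em Let $X'$ lie in a tracial algebra $M$ containing $X$, and put $\delta=\norm{X'-X}_1$. We may enlarge $M$ to a II$_1$ factor, and we may assume $\ochi(X')>-\infty$. Then the law $\nu'$ of $X_1'$ has no atoms. Let $p_0',p_1',\dots$ be the consecutive spectral projections of $X_1'$ of trace $1/K$, starting from the top. Put
\[
Y_j'=(Kp_0'X_2'p_j'X_2'p_0')^{1/2}\in p_0'Mp_0',\qquad1\leq j\leq r.
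\]
Each $p_j'$ is a $\norm{\cdot}_2$-limit of continuous functions of $X_1'$. So if bounded matrix tuples $x$ converge in law to $X'$, then the associated tuples $y$ are bounded and converge in law to $Y'$, for the normalized trace of the corner. By independence and the lower semicontinuity of $\mathcal I$,
\begin{equation}\label{eq: corner upper}
\ochi^\gamma(X')\leq\chi^\gamma(\nu')+K^{-2}\big(\ochi(Y')-\mathcal I(Y')-c\big).
\end{equation}

\emph{Step 5: comparison of $Y'$ with $Y$.} For $0\leq j\leq r$, put $q=p_0+\dots+p_j$ and $q'=p_0'+\dots+p_j'$. The projection $q$ is the spectral projection of $X_1$ above a gap of length $a$. Let $\phi$ be a smooth nondecreasing function that rises from $0$ to $1$ inside this gap. By (F3), $\norm{\phi(X_1')-q}_1\leq C\delta$. The pair $(\phi(X_1'),q')$ is a monotone coupling, and $q'$ has the same law as $q$. So (F1) gives $\norm{\phi(X_1')-q'}_1\leq C\delta$ as well. Consequently $\norm{p_j'-p_j}_1\leq C\delta$ for $0\leq j\leq r$.

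By (F4), choose a unitary $w$ with $wp_0'w^*=p_0$ and $\norm{w-1}_1\leq C\delta$. Fix $1\leq j\leq r$ and put
\[
b=\sqrt K\,p_0X_2p_j,\qquad b'=\sqrt K\,wp_0'X_2'p_j'.
\]
Then $\norm{b'-b}_1\leq C\sqrt K\,\delta$. We have $(bb^*)^{1/2}=Y_j$ and $(b'b'^*)^{1/2}=wY_j'w^*=:Y_j''$. Write $b'=Y_j''V$ in polar form, and put $F=V(b'-b)^*$ and $D=Y_j''-Y_j-F$. The identity $b'b'^*-bb^*=b'(b'-b)^*+(b'-b)b^*$ becomes
\[
Y_j''D+DY_j=(b'-b)b^*-FY_j.
\]
In $p_0Mp_0$ we have $Y_j''\geq0$ and $Y_j\geq1$, so
\[
D=\int_0^\infty e^{-sY_j''}\big((b'-b)b^*-FY_j\big)e^{-sY_j}\,ds.
\]
It follows that $\norm{Y_j''-Y_j}_1\leq(1+2\norm{Y}_\infty)\norm{b'-b}_1$. Passing to the normalized trace of $p_0Mp_0$ multiplies $\norm{\cdot}_1$ by $K$. In that normalization, $\norm{Y''-Y}_1\leq CK^{3/2}\delta$.

The functional $\mathcal I$ is convex, and its gradient at $Y$ is bounded because $Y_j\geq1$. Together with \eqref{eq: slope} for $Y$, this gives
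\[
\ochi(Y')-\mathcal I(Y')\leq\uchi(Y)-\mathcal I(Y)+CK^{3/2}\delta.
\]
Combining this with \eqref{eq: first matrix}, \eqref{eq: corner lower} and \eqref{eq: corner upper}, we obtain
\[
\ochi^\gamma(X')\leq\uchi^\gamma(X)+\big(\tfrac12L_0+CK^{-1/2}\big)\delta.
\]
For large $K$, this is \eqref{eq: Gaussian slope}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
The group $\Gamma\times\Gamma$ is infinite, residually finite and ICC, has property (T), and satisfies (H). Theorem \ref{thm: explicit} provides a tuple $Y$ of finite entropy that satisfies \eqref{eq: slope}, with $L(\Gamma)\subset W^*(Y)$. Apply Proposition \ref{prop: corner} with $L_0=L/(3c_0)$, and then Proposition \ref{prop: criterion}.
\end{proof}

\begin{remark}
We have not shown that the interaction can be taken to be polynomial, smooth, or of single-trace form. In particular, the results do not decide Voiculescu's conjecture for equilibrium laws of polynomial potentials. The method meets a definite obstacle there. Replacing $u$ by a large finite-dimensional representation gives competing laws that approach $\lambda_X$ weakly, and one would have to compare their entropies with that of $X$ at the precision of finitely many moments. Inequality \eqref{eq: slope} compares them in the Wasserstein distance, which is what a Lipschitz interaction requires.
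\end{remark}

\end{document}
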